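\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bk}{\bm{k}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bd}{\bm{d}}
\newcommand{\done}{\hfill\rule{.1in}{.1in}}

\begin{document}

\title{A Short Convergence Proof for Consensus-based Distributed Optimization with Integral Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Mou and Anderson showed that a consensus algorithm with integral feedback solves convex optimization problems with local linear constraints over a connected undirected network. The convergence is globally exponential when the sum of the objective functions is strongly convex at the optimum. We give a short, self-contained proof of both statements under the original hypotheses. A single Lyapunov function with fixed coefficients dissipates the squared velocity of the agents together with their disagreement. Convergence to one optimum follows directly, and one orthogonality relation then gives an explicit exponential rate. The proof uses no change of coordinate frame, no invariance principle and no tuning parameter.
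\end{abstract}

\begin{IEEEkeywords}
Distributed Optimization; Integral Feedback; Exponential Convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{etworks} of agents often have to agree on a decision that is best for the group, although each agent knows only its own cost and constraint and communicates only with its neighbors. A standard approach combines consensus, gradient descent and projection, and uses a diminishing gain to reconcile them \cite{NOP10}. Feeding back the integral of the disagreement allows the gain to stay constant \cite{WE10,KCM15}. Wang, Mou and Anderson \cite{WMA21} proposed an algorithm of this kind for agents with local linear constraints. Their main theorem gives convergence for convex objectives, with possibly many minimizers, and global exponential convergence when the \emph{sum} of the objectives is strongly convex \emph{at the optimum}.

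The proof in \cite{WMA21} constructs an equilibrium, passes to a rotated and partitioned coordinate frame, and differentiates a quadratic energy. The derivative of this energy does not involve the integrator, and it is not evidently negative definite in the agents' states. Three further arguments are therefore used: LaSalle's theorem, a coercivity estimate with a small parameter, and a second Lyapunov function, which is added to a large multiple of the first.

Proofs for related flows use comparable tools; see Table~\ref{tab}. Without local constraints, Kia, Cort\'es and Mart\'inez \cite{KCM15} obtain an exponential rate when every objective is strongly convex. Yi \emph{et al.} \cite{Yi19} need only a restricted secant inequality for the sum, and rely on an extension of the coercivity estimate in \cite[Proposition~3.6]{EXTRA}. For augmented primal--dual flows, Li and Nagahara \cite{LN24} use a change of frame, integral quadratic constraints and the Kalman--Yakubovich--Popov (KYP) lemma. Ozaslan, Patrinos and Jovanovi\'c \cite{OPJ24} cover nonsmooth problems, with a rate that requires a sufficiently small dual gain. Liu \emph{et al.} \cite[Theorem~3.4]{Liu26} prove convergence to a point under conic constraints by means of LaSalle's theorem.

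In this paper, we measure progress by the squared velocity of the agents plus their disagreement. The velocity is useful for two reasons. The update itself expresses the feedback signal through the velocity and the gradient, so the integrator needs no separate analysis. Moreover, along feasible consensus directions the velocity equals minus the gradient, and these are exactly the directions in which strong convexity of the sum applies. The contributions are the following.
(\textbf{i}) Both parts of the theorem of \cite{WMA21} are derived from one Lyapunov function, whose derivative is an exact identity.
(\textbf{ii}) The coercivity estimate is replaced by a global error bound, which follows from one orthogonality relation and the Cauchy--Schwarz inequality.
(\textbf{iii}) When minimizers are not unique, we obtain convergence to a single point, whereas LaSalle's theorem by itself gives only convergence to a set.
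(\textbf{iv}) The same function yields robustness against disturbances that respect the local constraints.

Several ingredients are known. The closest antecedent of our Lyapunov function is that of Zeng, Yi and Hong \cite[Lemma~4.4]{ZYH17}. For a flow in which the multipliers are also exchanged, they add a small multiple of the augmented Lagrangian to a squared distance, and so dissipate the squared velocity. They deduce convergence without a rate. Like them, we re-center the function at a cluster point, an idea associated with Opial \cite{Opial}. Deriving a rate from an error bound is classical \cite{LT93}; Liang, Wang and Yin \cite{LWY19} do this for a distributed primal--dual flow, with the error bound (metric subregularity) as a hypothesis. The splitting of the error into consensus and disagreement parts is used in \cite{EXTRA,Yi19,WMA21}. What we add is the pair of global estimates \eqref{eq:sandwich} and \eqref{eq:eb} in terms of the velocity, which reduce the whole theorem to these elementary ideas.

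Section~II states the problem, and Section~III recalls the algorithm and the theorem. All proofs are in Section~IV, and Section~V concludes. The algorithm is unchanged, so we refer to \cite{WMA21} for simulations.

\noindent\emph{Notation}:
We write $\bm{1}_m$ for the all-ones vector, $I_n$ for the identity and $\otimes$ for the Kronecker product. Vertical stacks and block diagonal matrices are written $\col\{\cdot\}$ and $\diag\{\cdot\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For symmetric positive semidefinite $M$, we set $\|u\|_M^2=u^{\top}Mu$.

\begin{table}[b]
\caption{Comparison with existing proofs}\label{tab}
\centering
\begin{tabularx}{\textwidth}{l|l|l|X}
\hline\hline
\textbf{Proof} & \textbf{Constraints} & \textbf{Hypothesis for the rate} & \textbf{Main tools}\\
\hline
This paper & Local, linear & Sum strongly convex at the optimum & One Lyapunov identity, one orthogonality relation\\
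\hline
\cite{WMA21} & Local, linear & Sum strongly convex at the optimum & Change of frame, LaSalle, tuned coercivity estimate, two weighted Lyapunov functions\\
\hline
\cite{KCM15} & None & Every objective strongly convex & Change of frame, LaSalle, tuned Lyapunov function\\
\hline
\cite{Yi19} & None & Restricted secant inequality for the sum & Coercivity lemma, tuned Lyapunov function\\
\hline
\cite{LN24} & Dualized, linear & Strong convexity in feasible directions & Change of frame, integral quadratic constraints, KYP lemma\\
\hline
\end{tabularx}
\end{table}

\section{Problem Formulation}

Let $m$ agents be the vertices of a connected undirected graph $\mathbb{G}$, and let $\mathcal{N}_i$ be the set of neighbors of agent $i$. Agent $i$ holds a state $x_i\in\mathbb{R}^n$, a function $f_i:\mathbb{R}^n\to\mathbb{R}$, a matrix $A_i\in\mathbb{R}^{n_i\times n}$ and a vector $b_i\in\mathbb{R}^{n_i}$. With $\bx=\col\{x_1,\dots,x_m\}$, the agents are to solve
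\begin{align}
\text{minimize}\qquad & f(\bx)=\sum_{i=1}^m f_i(x_i)\label{eq:obj}\\
\text{subject to}\qquad & A_ix_i=b_i,\quad i=1,\dots,m,\label{eq:local}\\
& x_1=\cdots=x_m.\label{eq:cons}
\end{align}
We write $F(x)=\sum_{i=1}^m f_i(x)$ and $A=\col\{A_1,\dots,A_m\}$. An optimum has the form $\bx^*=\bm{1}_m\otimes x^*$.

\begin{remark}\label{rm:K}
If the feasible set is nonempty, it is a translate of the subspace
\[
\mathcal{K}=\{\bm{1}_m\otimes q:\ q\in\ker A\}
\]
of feasible consensus directions.
\end{remark}

\section{The Algorithm and Main Result}

\subsection{Preliminaries}
Let $L$ be the Laplacian of $\mathbb{G}$ and $\bar L=L\otimes I_n$. Because $\mathbb{G}$ is connected and undirected, $\bar L$ is symmetric positive semidefinite, and its kernel consists of the vectors satisfying \eqref{eq:cons}. Let $P_i$ be the orthogonal projection onto $\ker A_i$, and put
\[
\bar P=\diag\{P_1,\dots,P_m\},\qquad M=\bar P\bar L\bar P .
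\]
Let $\lambda$ be the smallest positive eigenvalue of $M$, with $\lambda=1$ if $M=0$. By the spectral theorem,
\begin{equation}\label{eq:gap}
\lambda\|u\|_M^2\le\|Mu\|^2\ \text{ for all }u,\qquad
\lambda\|u\|^2\le\|u\|_M^2\ \text{ for }u\in\image M .
\end{equation}

\subsection{The update and main result}
The update of \cite{WMA21} is
\begin{equation}\label{eq:update}
\dot x_i=-P_i\Big(\nabla f_i(x_i)+\sum_{j\in\mathcal{N}_i}(x_i-x_j)+\int_0^t\sum_{j\in\mathcal{N}_i}(x_i-x_j)\,ds\Big),\qquad A_ix_i(0)=b_i .
\end{equation}
In stacked form,
\begin{equation}\label{eq:flow}
\dot{\bx}=-\bar P\big(\nabla f(\bx)+\bar L\bx+\by\big),\qquad \by(t)=\bar L\int_0^t\bx\,ds .
\end{equation}

\begin{assumption}\label{as1}
Each $f_i$ is convex and differentiable, and $\nabla f_i$ is Lipschitz with constant $\ell$. Problem \eqref{eq:obj}--\eqref{eq:cons} has at least one optimum.
\end{assumption}

\begin{assumption}\label{as2}
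In addition, $F$ is strongly convex at $x^*$, where $\bx^*=\bm{1}_m\otimes x^*$ is an optimum. That is, for some $\omega>0$ and all $q\in\mathbb{R}^n$,
\[
q^{\top}\big[\nabla F(x^*+q)-\nabla F(x^*)\big]\ge\omega\|q\|^2 .
\]
\end{assumption}

Under Assumption~\ref{as1}, the pair $(\bx,\by)$ obeys a globally Lipschitz differential equation. Hence \eqref{eq:flow} has a unique continuously differentiable solution on $[0,\infty)$.

\begin{theorem}[{\cite[Theorem~1]{WMA21}}]\label{thm}
Let $\mathbb{G}$ be connected and undirected, and let Assumption~\ref{as1} hold. For any initial states with $A_ix_i(0)=b_i$, the solution $\bx(t)$ of \eqref{eq:update} converges to an optimum of \eqref{eq:obj}--\eqref{eq:cons}. Under Assumption~\ref{as2}, the convergence is globally exponential:
\begin{equation}\label{eq:rate}
\|\bx(t)-\bx^*\|^2\le c_1\big(\|\bx(0)-\bx^*\|^2+\|\dot{\bx}(0)\|^2\big)\exp\Big(-\frac{t}{c_1c_2}\Big),\qquad t\ge0,
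\end{equation}
where
\[
c_1=1+\ell+\|M\|+\frac{3(1+\ell^2)}{2\lambda},\qquad
c_2=1+\frac1\lambda+\frac{m^2}{\omega^2}\Big(1+\frac{\ell^2}{\lambda}\Big).
\]
\end{theorem}

\begin{remark}
The explicit constants come from our proof and are not optimized. The term $\dot{\bx}(0)=-\bar P(\nabla f(\bx(0))+\bar L\bx(0))$ accounts for the initial error of the integrator; see Remark~\ref{rm:full}. We do not need the condition $\rank A<n$ of \cite{WMA21}, and we use Assumption~\ref{as2} only for $q\in\ker A$.
\end{remark}

\begin{corollary}\label{cor}
Under Assumption~\ref{as2}, add a piecewise continuous disturbance $v_i(t)\in\ker A_i$ to $\dot x_i$ in \eqref{eq:update}. If $\bv=\col\{v_1,\dots,v_m\}$ satisfies $\|\bv(t)\|\le\epsilon$ for all $t$, then
\[
\limsup_{t\to\infty}\|\bx(t)-\bx^*\|^2\le5c_1c_2^2\epsilon^2 .
\]
\end{corollary}

\begin{remark}
Corollary~1 of \cite{WMA21} is stated for all bounded disturbances, but some restriction is necessary. A constant $v_i$ with $A_iv_i\ne0$ gives $A_ix_i(t)=b_i+tA_iv_i$, so that $x_i(t)$ is unbounded.
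\end{remark}

\section{Analysis}
Assumption~\ref{as1} is in force throughout this section. Along a solution of \eqref{eq:update}, define the residual
\[
R(t)=\|\dot{\bx}\|^2+\bx^{\top}\bar L\bx .
\]

\subsection{Optimality and feasible directions}

\begin{lemma}\label{lm1}
The following statements hold.
\begin{enumerate}
\item[(a)] $\image\bar P$ is the orthogonal direct sum of $\mathcal{K}$ and $\image M$.
\item[(b)] A feasible point $\bx^*$ is an optimum if and only if $\nabla f(\bx^*)\perp\mathcal{K}$.
\item[(c)] At all times, $\bx(t)$ satisfies \eqref{eq:local} and $\dot{\bx}+\nabla f(\bx)\perp\mathcal{K}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lm1}:}
(a) The restriction of $M$ to $\image\bar P$ is symmetric and has the same image as $M$. Its quadratic form is that of $\bar L$, so its kernel is $\image\bar P\cap\ker\bar L=\mathcal{K}$.

(b) This is the first-order condition for minimizing a convex function over a translate of $\mathcal{K}$.

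(c) Since $A_iP_i=0$, the vector $A_ix_i$ is constant. Every $\bk\in\mathcal{K}$ satisfies $\bar P\bk=\bk$ and $\bar L\bk=0$, so \eqref{eq:flow} gives $\bk^{\top}\dot{\bx}=-\bk^{\top}\nabla f(\bx)$. \done

\subsection{A dissipation identity}

\begin{lemma}\label{lm2}
Let $\bx^*$ be any optimum and $\be=\bx-\bx^*$. There is a continuously differentiable function $W(t)$ such that $\dot W\le-R$ and
\begin{equation}\label{eq:sandwich}
\|\be\|^2\le W\le c_1\big(\|\be\|^2+\|\dot{\bx}\|^2\big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lm2}:}
By Lemma~\ref{lm1}(c), $\bar P\be=\be$. Since $\bar L\bx^*=0$, it follows that $\bar P\bar L\bx=M\be$ and $\bx^{\top}\bar L\bx=\|\be\|_M^2$. By Lemma~\ref{lm1}(a) and (b), $\bar P\nabla f(\bx^*)=M\bz_0$ for some $\bz_0$. Put
\[
\bz=\bz_0+\be+\int_0^t\be\,ds,\qquad
\bg=\bar P\big[\nabla f(\bx)-\nabla f(\bx^*)\big],\qquad
D=f(\bx)-f(\bx^*)-\be^{\top}\nabla f(\bx^*).
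\]
Then $\dot D=\dot{\be}^{\top}\bg$ and $\|\bg\|\le\ell\|\be\|$, and convexity gives $0\le D\le\be^{\top}\bg$. Equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:balance}
\dot{\be}+\bg+M\bz=0 .
\end{equation}
Define
\begin{equation}\label{eq:W}
W=\|\be\|^2+D+\tfrac12\|\bz\|_M^2+\tfrac12\|\bz-\be\|_M^2 .
\end{equation}
Differentiating with $\dot{\bz}=\dot{\be}+\be$, and then using \eqref{eq:balance} in each parenthesis, we get
\begin{align}
\dot W&=\dot{\be}^{\top}(\bg+M\bz)+2\be^{\top}(\dot{\be}+M\bz)-\|\be\|_M^2\label{eq:Wdot}\\
&=-\|\dot{\be}\|^2-2\be^{\top}\bg-\|\be\|_M^2\ \le\ -R .\nonumber
\end{align}
All terms of \eqref{eq:W} are nonnegative, which gives the lower bound in \eqref{eq:sandwich}. For the upper bound, use $D\le\ell\|\be\|^2$ and $\frac12\|\bz-\be\|_M^2\le\|\bz\|_M^2+\|M\|\|\be\|^2$, together with
\[
\lambda\|\bz\|_M^2\le\|M\bz\|^2=\|\dot{\be}+\bg\|^2\le(1+\ell^2)\big(\|\be\|^2+\|\dot{\bx}\|^2\big),
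\]
which follows from \eqref{eq:gap} and \eqref{eq:balance}. \done

\subsection{Proof of Theorem~\ref{thm}}

\noindent\textbf{Asymptotic Convergence:}
Lemma~\ref{lm2}, applied to any optimum, shows that $\bx$ is bounded and $\int_0^\infty R\,dt<\infty$. Hence there are times $t_j\to\infty$ with $R(t_j)\to0$ and $\bx(t_j)\to\hat{\bx}$ for some $\hat{\bx}$. In particular, $\dot{\bx}(t_j)\to0$ and $\bar L\hat{\bx}=0$. Passing to the limit in Lemma~\ref{lm1}(c), we find that $\hat{\bx}$ satisfies \eqref{eq:local} and $\nabla f(\hat{\bx})\perp\mathcal{K}$. So $\hat{\bx}$ is an optimum.

Now apply Lemma~\ref{lm2} to $\hat{\bx}$. The resulting $W$ is nonincreasing, and $W(t_j)\to0$ by \eqref{eq:sandwich}. Therefore $\|\bx(t)-\hat{\bx}\|^2\le W(t)\to0$.

\smallskip
\noindent\textbf{Exponential Convergence:}
Apply Lemma~\ref{lm2} to the optimum $\bx^*$ of Assumption~\ref{as2}. By Lemma~\ref{lm1}(a), write $\be=\bk+\br$ with $\bk=\bm{1}_m\otimes q\in\mathcal{K}$ and $\br\in\image M$. Both $\nabla f(\bx^*)$ and $\nabla f(\bx)+\dot{\bx}$ are orthogonal to $\bk$, so one may replace the other in Assumption~\ref{as2}:
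\begin{align*}
\frac{\omega}{m}\|\bk\|^2=\omega\|q\|^2
&\le\bk^{\top}\big[\nabla f(\bx^*+\bk)-\nabla f(\bx^*)\big]\\
&=\bk^{\top}\big[\nabla f(\bx-\br)-\nabla f(\bx)-\dot{\bx}\big]
\le\|\bk\|\big(\ell\|\br\|+\|\dot{\bx}\|\big).
\end{align*}
Also, $\lambda\|\br\|^2\le\|\br\|_M^2=\|\be\|_M^2=\bx^{\top}\bar L\bx$ by \eqref{eq:gap}. These two estimates give the error bound
\begin{equation}\label{eq:eb}
\|\be\|^2+\|\dot{\bx}\|^2\le\frac{m^2}{\omega^2}\big(\ell\|\br\|+\|\dot{\bx}\|\big)^2+\|\br\|^2+\|\dot{\bx}\|^2\le c_2R .
\end{equation}
By Lemma~\ref{lm2}, $W\le c_1c_2R\le-c_1c_2\dot W$. Hence $W(t)\le W(0)\exp(-t/(c_1c_2))$, and \eqref{eq:sandwich} yields \eqref{eq:rate}. \done

\begin{remark}\label{rm:full}
The proof in \cite{WMA21} also controls the projected integrator error $\bar P(\by+\nabla f(\bx^*))$, and so does ours. This vector equals $M(\bz-\be)$. By \eqref{eq:W} and \eqref{eq:balance},
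\[
\|M(\bz-\be)\|^2\le2\|M\|W,\qquad
\|\dot{\bx}\|\le(\ell+\|M\|)\|\be\|+\|M(\bz-\be)\| .
\]
Together with \eqref{eq:sandwich}, these show that $W$ lies between two fixed positive multiples of $\|\be\|^2+\|\bar P(\by+\nabla f(\bx^*))\|^2$. The decay of $W$ is thus global exponential stability of the same error system as in \cite{WMA21}.
\end{remark}

\subsection{Proof of Corollary~\ref{cor}}
Write $\dot{\bx}=\bd+\bv$, where $\bd=-\bar P(\nabla f(\bx)+\bar L\bx+\by)$. Keep the definitions of $\be,\bz,\bg,D,W$, and let $R=\|\bd\|^2+\bx^{\top}\bar L\bx$. Since $\bar P\bv=\bv$, we still have
\[
\bar P\be=\be,\qquad \bd+\bg+M\bz=0,\qquad \bd+\nabla f(\bx)\perp\mathcal{K}.
\]
The proofs of \eqref{eq:sandwich} and \eqref{eq:eb} used the dynamics only through these three relations, so both estimates hold with $\bd$ in place of $\dot{\bx}$. Formula \eqref{eq:Wdot} is unchanged wherever $\bv$ is continuous, and it now gives
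\[
\dot W\le-R+\bv^{\top}(2\be-\bd)\le-R+\epsilon\sqrt{5c_2R}
\le-\frac R2+\frac{5c_2\epsilon^2}{2}
\le-\frac{W}{2c_1c_2}+\frac{5c_2\epsilon^2}{2}.
\]
Hence $\limsup_{t\to\infty}W\le5c_1c_2^2\epsilon^2$, and $\|\be\|^2\le W$ gives the claim. \done

\section{Conclusion}
We have given a short proof of the convergence theorem of Wang, Mou and Anderson, under its original hypotheses and with explicit constants. The proof rests on three inequalities: $\dot W\le-R$, the comparison \eqref{eq:sandwich}, and the error bound \eqref{eq:eb}. The first two give convergence to a single optimum, and the third, which is the only one to use strong convexity, gives the global exponential rate. The identity for $\dot W$ requires a fixed symmetric Laplacian, and we leave open whether an equally short argument exists for directed or time-varying networks.

\end{document}
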